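\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf Anytime-Valid Confidence Processes for Arbitrary Functionals of Marked Inhomogeneous Poisson Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by latency quantiles, relative lifts and other nonlinear metrics of event streams whose composition drifts, we study anytime-valid inference for marked inhomogeneous Poisson processes. The target is $\psi(P_t)$, where $P_t$ is the distribution of marks averaged up to time $t$ and $\psi$ is any real functional. We convert \textit{every} fixed-sample confidence interval for i.i.d.\ data into a process $C^\alpha(t)$ with $\PP[\psi(P_t)\in C^\alpha(t)\ \forall t>0]\ge1-\alpha$, with no smoothness assumption on $\psi$ or on the drift. For regular functionals, drift costs nothing to first order: after $N$ arrivals the half-length attains the optimal value $\sigma(P_t)\sqrt{2\log\log N/N}$. For every functional, an i.i.d.\ rate $N^{-b}$ becomes $(\log N/N)^b$ under arbitrary drift, and the same process attains $(\log\log N/N)^b$ when there is none. This gap is real. We give a root-$n$ estimable functional for which drift rules out the iterated logarithm, and our construction matches the lower bound, constant included, without knowing the speed of the drift. We also show that the conversion is impossible if Poisson arrivals are replaced by independent observations at fixed times.
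\end{abstract}

\section{Introduction}
Events that arrive at random times usually carry data. A call to a support center has a waiting time \citep{brown}, and a playback session has a start-up delay and a treatment arm. The metrics watched during a software experiment are often nonlinear summaries of these \textit{marks}, such as a quantile, a ratio or an entropy. Fixed-sample confidence intervals for such summaries are plentiful when the data are i.i.d.

Two features of monitoring prevent their direct use. The analyst looks at the data continuously, and the population changes during the experiment, so that the target moves. When the target is fixed, an interval computed a short while ago is still correct, and it suffices to recompute it at geometrically spaced sample sizes. Under drift, a root-$n$ estimable target can move by order $\sqrt n$ standard errors while the sample size doubles, and old intervals are useless. \citet{lk} handle both difficulties for the cumulative intensity $\Lambda(t)$ of a Poisson process. Their argument rests on a martingale that depends on the unknown intensity only through the current value of the target. A general functional comes with no such martingale.

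In this paper we show that none is needed. Under Poisson arrivals, any fixed-sample i.i.d.\ procedure can be monitored continuously under arbitrary drift, and we determine what this costs.

In section \ref{sec:construction} we give the construction. A random fraction of the arrivals is set aside as a \textit{pilot}. The pilot is independent of the remaining arrivals, yet it drifts in exactly the same way. We use it to draw curves that follow the target, and we test along each curve in time order, which requires no correction for repeated looks. Coverage is nonasymptotic and needs nothing beyond the validity of the fixed-sample intervals. The length obeys a pathwise bound in which the motion of the target cancels.

In section \ref{sec:regular} we show that for regular functionals the length attains the constant of the law of the iterated logarithm under every drift, and that no confidence process does better. In section \ref{sec:irregular} we drop regularity. Drift then costs at most the replacement of $\log\log N$ by $\log N$, and an example shows that this can be necessary. Section \ref{sec:application} treats the lift in an A/B test and recovers the growth rate of \citet{lk} as a special case.

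\subsection{Related Literature}
Confidence sequences originate with \citet{darling}, and the need for an iterated logarithm with \citet{farrell}. \citet{howard} cover running averages of conditional means. For nonlinear targets most results concern a fixed parameter: quantiles in \citet{quantiles}, convex functionals in \citet{manole}, and multinomial probabilities and constant rate ratios in \citet{malek}. \citet{koning} turn a test of a fixed null at a planned horizon into a sequential test. Asymptotic guarantees are developed by \citet{asympcs}, and for nonlinear parameters of time series by \citet{kutta}. The closest work on moving nonlinear targets gives bands for the running average distribution function \citep{mineiro,hultberg}. We know of no earlier nonasymptotic construction for a general functional under drift.

Several of our ingredients are known. That Poisson sample sizes make heterogeneous data i.i.d.\ at one fixed time is classical \citep{kingman}, and \citet{garg} contrast this with drawing one sample per source. Thinning as a form of sample splitting is studied by \citet{neufeld}. Fixed-sequence testing goes back at least to \citet{maurer}, and \citet{ltt} learn the sequence on held-out data. \citet{robins} build adaptive confidence sets around an independent estimate. Our allocation of error over start times is a form of stitching \citep{howard}, and one proof merges intervals by majority vote \citep{gasparin}. What is new is the use of an independent thinning and time-ordered testing to follow a moving target, together with the resulting upper and lower bounds.

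\section{Marked Inhomogeneous Poisson Point Processes}
\label{sec:setup}
Arrival times form a Poisson process on $(0,\infty)$ with locally integrable intensity $\lambda$, counting process $N(t)$ and mean $\Lambda(t)=\int_0^t\lambda(s)ds$, which we take to be positive for $t>0$. An arrival at time $s$ carries an independent mark with law $Q_s$ on a standard Borel space. We call the unknown pair $(\lambda,Q)$ a \textit{stream}. The average law of the marks and the target are
\[
P_t=\frac1{\Lambda(t)}\int_0^tQ_s\,\lambda(s)\,ds,\qquad \theta(t)=\psi(P_t),
\]
where $\psi$ is a real functional on a set of laws $\cM$. A stream is \textit{in $\cM$} if every $P_t\in\cM$ and $\theta$ is a Borel function. All streams below are in $\cM$, and asymptotic statements assume $\Lambda(t)\to\infty$. A random environment is allowed, by conditioning, if the process is Poisson given the environment.

A \textit{fixed-sample procedure} consists of estimators $\hat\psi_n$ and closed intervals $I_n^\delta$, measurable functions of $n\ge0$ marks, such that
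\begin{equation}\label{eq:fixed}
P^n[\psi(P)\in I_n^\delta]\ge1-\delta\qquad\text{for all }P\in\cM,\ n\ge0,\ \delta\in(0,1).
\end{equation}
Intervals may be empty or unbounded. We write $|I|$ for length and $x\pm y$ for $[x-y,x+y]$. We assume that $I_n^\delta$ grows as $\delta$ decreases. This can always be arranged by intersecting the intervals at all levels $2^{-l}\le\delta/2$.

Give each arrival an independent label, uniform on $[0,1]$, and fix $\eps\in(0,1)$. Arrivals with label at most $\eps$ form the \textit{pilot}, and the others form the \textit{main} process. Their counts are $N_0(t)$ and $N_1(t)$. The \textit{sample} of either at time $t$ is the list of its marks so far, in increasing order of label.

\begin{lemma}\label{lem:split}
The pilot and main processes are independent. For each fixed $t$, each sample is i.i.d.\ from $P_t$ given its size.
\end{lemma}

Indeed, the triples of time, mark and label form a Poisson process, whose restrictions to disjoint sets are independent. Given their number, its points in a set of finite mass are i.i.d.\ from the normalized intensity \citep{kingman}. Under that law the mark has distribution $P_t$ and is independent of the label.

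\section{Confidence Processes for the Functional $\psi(P_t)$}
\label{sec:construction}
Let $g(t)$ be the estimate computed from the pilot sample and $I^\delta(t)$ the interval computed from the main sample. By lemma \ref{lem:split}, $I^\delta(t)$ covers $\theta(t)$ with probability at least $1-\delta$ at each fixed $t$, even given the entire pilot. Let $\tau_n$ be the time of the $n$th pilot arrival.

A \textit{fence} with start $\tau_n$, offset $y$ and level $\delta$ is one of the two moving half-lines
\[
F(s)=(-\infty,\,g(s)+y]\qquad\text{or}\qquad F(s)=[g(s)+y,\,\infty).
\]
It \textit{holds} at time $t\ge\tau_n$ if $I^\delta(s)\subseteq F(s)$ for every $s\in[\tau_n,t]$. Our first result is that a fence can be watched forever for the price of one look.

\begin{theorem}\label{thm:fence}
For every fence of level $\delta$,
\[
\PP[\exists t:\ \text{the fence holds at $t$ and }\theta(t)\notin F(t)]\le\delta.
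\]
\end{theorem}

The reason is that, given the pilot, the first time at which the target leaves the fence is not random. A false claim at any later time requires the fixed-sample interval to have failed then.

We now use many fences. Choose positive numbers $\rho_n$, which set the spacing of the offsets and affect only the length. Let $w_j=1/\{3(j+2)\log^2(j+2)\}$, so that $\sum_{j\ge0}w_j\le1$. For integers $q\ge1$, $i\ge0$ and $k\in\mathbb Z$, put $n=q2^i$ and take both fences with
\begin{equation}\label{eq:fences}
\text{start }\tau_n,\qquad\text{offset }k\rho_n,\qquad\text{level }\delta_{q,i,k}=\tfrac14\alpha\,w_qw_iw_{|k|}.
\end{equation}
Let $C_\eps^\alpha(t)$ be the intersection of $F(t)$ over the fences that hold at $t$, or $\mathbb R$ if none does. To avoid choosing $\eps$, use the same labels for every $\eps$ and set
\[
C^\alpha(t)=\bigcap_{j\ge1}C_{2^{-j}}^{\alpha2^{-j}}(t).
\]
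Both sets are intervals determined by the data and labels up to $t$. The levels in \eqref{eq:fences}, each counted twice, sum to at most $\alpha$, so a union bound gives coverage.

\begin{corollary}\label{cor:coverage}
For every functional, every fixed-sample procedure and every stream,
\[
\PP[\psi(P_t)\in C^\alpha(t)\ \ \forall t>0]\ge1-\alpha,
\]
and the same holds for $C_\eps^\alpha$.
\end{corollary}

No property of the estimator is used here. A poor pilot estimate breaks fences and lengthens the interval, but cannot spoil its coverage. All our upper bounds on the length follow from the next, deterministic, statement.

\begin{theorem}\label{thm:pathwise}
Let $n=q2^i$ with $\tau_n\le t$, let $K\ge1$ be an integer, and put $\delta=\delta_{q,i,K}$. Suppose that, for some $-K\rho_n\le u\le v\le K\rho_n$,
\[
I^\delta(s)-g(s)\subseteq[u,v]\qquad\text{for all }s\in[\tau_n,t].
\]
Then $C_\eps^\alpha(t)\subseteq g(t)+[u-\rho_n,\,v+\rho_n]$.
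\end{theorem}

The main interval and the pilot estimate follow the same target, so its motion cancels from their difference. What remains is a fixed-sample length plus the oscillation of the estimation errors since $\tau_n$. A start within the last fraction $1/q$ of the data is available at a level of roughly $\alpha/(q\log N)$. As the bound holds for all $q$ at once, the process attains the best balance between these two terms on the path actually observed.

\section{Confidence Processes for Regular Functionals}
\label{sec:regular}
Write $\ell(n)=\sqrt{2\log\log n/n}$, and let $\|P-P'\|$ be total variation distance. We call a procedure \textit{regular on} $\cM_0\subseteq\cM$ if there are $B<\infty$, $\gamma\in(0,1/2]$ and influence functions $\varphi_P$ with the following properties.
\begin{enumerate}[(i)]
\item For $P,P'\in\cM_0$ we have $\int\varphi_P\,dP=0$, $|\varphi_P|\le B$, $\sigma(P):=\|\varphi_P\|_{L^2(P)}\ge1/B$ and $\|\varphi_P-\varphi_{P'}\|_{L^2(P)}\le B\|P-P'\|^\gamma$.
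\item For each $\eta\in(0,1)$ there is $n_0$ such that, for $n\ge n_0$, $P\in\cM_0$ and $\delta=(\log n)^{-1-\eta}$, with $P^n$-probability at least $1-n^{-4}$,
\[
\Big|\hat\psi_n-\psi(P)-\frac1n\sum_{j=1}^n\varphi_P(X_j)\Big|\le\eta\,\ell(n),\qquad
I_n^\delta\subseteq\hat\psi_n\pm(1+\eta)\sigma(P)\ell(n).
\]
\end{enumerate}
Condition (ii) asks for an asymptotically linear estimator and an interval of the usual Gaussian length. It concerns only i.i.d.\ samples of fixed size. Neither $\cM_0$ nor $\varphi_P$ needs to be known, and coverage holds on all of $\cM$ regardless.

\begin{theorem}\label{thm:lil}
Let the procedure be regular on $\cM_0$ and take $\rho_n=n^{-1/2}$. On every stream with $P_t\in\cM_0$ for all large $t$,
\[
\limsup_{t\to\infty}\frac{|C^\alpha(t)|}{2\sigma(P_t)\,\ell(N(t))}\le1\qquad a.s.
\]
\end{theorem}

The laws $P_t$ need not converge, and $Q_s$ may change abruptly and without end. Even so, the length is the one that the law of the iterated logarithm prescribes for i.i.d.\ data from the current $P_t$. The next theorem shows that the constant cannot be lowered when $\varphi_P$ is the efficient influence function; take $h=\varphi_P/\sigma(P)$.

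\begin{theorem}\label{thm:lower}
Let $h$ be bounded, with mean $0$ and variance $1$ under $P$. Suppose that for small $|u|$ the laws $P^{(u)}=(1+uh)P$ lie in $\cM$, and that $u\mapsto\psi(P^{(u)})$ is continuous with derivative $\sigma>0$ at $0$. Let $C(t)$ be any interval-valued process with time-uniform coverage $1-\alpha$ on all streams. Then there is a stream with $P_t=P^{(u(t))}$ and $u(t)\to0$ on which
\[
\PP\Big[\limsup_{t\to\infty}\frac{|C(t)|}{2\sigma\,\ell(N(t))}\ge1\Big]\ge1-\alpha.
\]
\end{theorem}

\begin{example}\label{ex:quantile}
Let $\psi(P)$ be the $p$-quantile, $0<p<1$, and let $\cM$ contain all laws on $\mathbb R$. Use the sample quantile, and the interval between the order statistics of ranks $np\pm\{\sqrt{2np(1-p)\log(2/\delta)}+\log(2/\delta)+1\}$, rounded outwards. Ranks out of range give infinite endpoints. Bernstein's inequality gives \eqref{eq:fixed}.

Let $\cM_0$ consist of the laws on $[0,1]$ with an $L$-Lipschitz density $f_P$ between $1/L$ and $L$, and put $\varphi_P(x)=(p-1\{x\le\psi(P)\})/f_P(\psi(P))$. On $\cM_0$, quantiles differ by $O(\|P-P'\|)$ and densities differ uniformly by $O(\|P-P'\|^{1/2})$, so (i) holds with $\gamma=1/2$. Condition (ii) is the representation of \citet{bahadur}, with remainder $O((\log n/n)^{3/4})$, applied to these three order statistics. It is uniform in $P$ by the quantile transform. Thus $C^\alpha(t)$ covers the moving quantile on every stream, and whenever all $Q_s$ lie in $\cM_0$ its half-length is at most
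\[
(1+o(1))\,\frac{\sqrt{p(1-p)}}{f_{P_t}(\theta(t))}\sqrt{\frac{2\log\log N(t)}{N(t)}}.
\]
\end{example}

\section{Confidence Processes for Irregular Functionals}
\label{sec:irregular}
We now assume nothing except a bound on the fixed-sample length.

\begin{theorem}\label{thm:general}
Suppose $|I_n^\delta|\le r(n,\delta)$, where $r$ takes values in $(0,\infty]$ and is nonincreasing in both real arguments. There is a process $C(t)$, with time-uniform coverage $1-\alpha$ on every stream, such that almost surely, for all large $t$ and with $N=N(t)$,
\begin{align*}
|C(t)|&\le6\,r\big(N/64,\ N^{-5}\big)&&\text{on every stream},\\
|C(t)|&\le6\,r\big(N/64,\ (\log N)^{-3}\big)&&\text{if $Q_s$ does not depend on $s$}.
\end{align*}
\end{theorem}

If an estimator meets an error bound with probability $3/4$, the median of $\lceil8\log(1/\delta)\rceil$ independent copies meets it with probability $1-\delta$, by Hoeffding's inequality. Splitting the sample into that many blocks gives the following.

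\begin{corollary}\label{cor:rates}
Suppose some estimator has error at most $cn^{-b}$ with probability $3/4$ for i.i.d.\ data from every $P\in\cM$. Then a single confidence process has length $O((\log N/N)^b)$ on every stream, and $O((\log\log N/N)^b)$ when $Q_s$ is constant, almost surely.
\end{corollary}

In view of theorem \ref{thm:lil}, one might expect $\log N$ to be avoidable, at least for root-$n$ estimable functionals. It is not. Let a mark be $(Z,W_1,W_2,\dots)$ with $Z\in\{0,1\}$ and $W_j\in\{-1,1\}$, let $\cM$ contain all laws, and write $z=\EE Z$ and $\mu_j=\EE W_j$. Let $d(z)$ be the distance from $z$ to $\{0,1,\frac12,\frac13,\dots\}$ and let $j(z)=\lfloor1/z\rfloor$, with $j(0)=1$. Define
\begin{equation}\label{eq:switch}
\psi(P)=\Psi(z,\mu):=\mu_{j(z)}\ \text{ clipped to }[-d(z),d(z)].
\end{equation}
Here one metric decides which of the others is reported, and the clipping makes the handover continuous.

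Use the plug-in estimator. With $e_n=\sqrt{2\log(4/\delta)/n}$, let $I_n^\delta$ be the smallest closed interval containing every $\Psi(z,\mu)$ with $|z-\bar Z|\le e_n$ and $|\mu_{j(z)}-\bar W_{j(z)}|\le e_n$, where bars denote sample means. Hoeffding's inequality gives \eqref{eq:fixed}. Moreover $|I_n^\delta|\le4e_n$. Indeed, either $d$ vanishes somewhere on $\bar Z\pm e_n$, and then $d\le2e_n$ there, or $j(z)$ is constant there, and then $\Psi$ is $1$-Lipschitz in each of $z$ and $\mu_{j(z)}$. So for i.i.d.\ data this functional is as easy as a bounded mean, up to a constant.

For $0<a<1/4$, let $\mathcal D_a$ be the following class of unit-rate streams. The coordinates of a mark are independent. The means $\mu_j$ are constant in time, with $\mu_j=o(j^{-2})$. The mean of $Z$ under $Q_s$ is the derivative of $s(1+s)^{-a}$, so that under $P_t$ it is $(1+t)^{-a}$. The target reports $\mu_j$ around the time $t_j=(j+\frac12)^{1/a}-1$.

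\begin{theorem}\label{thm:switch}
For the functional \eqref{eq:switch} and an interval-valued process $C$, put
\[
L_a(C)=\limsup_{j\to\infty}\frac{|C(t_j)|}{2\sqrt{2a\log t_j/t_j}}.
\]
\begin{enumerate}[(a)]
\item If $C$ has time-uniform coverage $1-\alpha$ on $\mathcal D_a$, then $\PP[L_a(C)\ge1]\ge1-\alpha$ on some stream in $\mathcal D_a$.
\item With $\rho_n=n^{-1/2}$, our process has $L_a(C^\alpha)\le1$ almost surely, for every $a\in(0,1/4)$ and every stream in $\mathcal D_a$.
\end{enumerate}
\end{theorem}

A smooth, monotone and known drift therefore rules out iterated-logarithm lengths. Our construction, which is not told $a$, attains the resulting constant at the times $t_j$.

\subsection{Comparisons to Other Methods}

\subsubsection{\citet{lk}}
Their joint confidence process for two cumulative intensities can be projected onto any function of the pair. This is the case of marks with two values. When the two intensities are of the same order, their gamma mixture gives lengths of order $\sqrt{\log N/N}$ for the share of one arm, against $\sqrt{\log\log N/N}$ here. With finitely many marks that improvement can also be had by changing the mixture. The main difference is that we need no joint region. The mark space and the functional are arbitrary, and the process inherits whatever efficiency the fixed-sample interval has.

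\subsubsection{\citet{mineiro}}
This work and \citet{hultberg} allow arbitrary dependence between observations, which we do not. Their bands yield intervals for moving quantiles, with a cost of uniformity that is logarithmic in the sample size. Example \ref{ex:quantile} has the iterated logarithm and the efficient variance.

No analogue of corollary \ref{cor:rates} can hold in their setting, even for independent observations. The obstruction is the one found by \citet{garg}. For laws on $[0,1]$ let $c(P)=\sum_xP(\{x\})^2$ and $\psi(P)=c(P)^{1/4}$. The fraction $\hat c$ of tied pairs in an i.i.d.\ sample has mean $c$ and variance at most $4c^{3/2}/n+4c/n^2$. If $c\ge n^{-2}$, the inequality $|\hat c^{1/4}-c^{1/4}|\le|\hat c-c|/c^{3/4}$ bounds the mean squared error of $\hat c^{1/4}$ by $8/n$. Otherwise that error is at most $\EE\hat c^{1/2}+c^{1/2}\le2/n$. Under Poisson arrivals, corollary \ref{cor:rates} thus gives length $O(\sqrt{\log N/N})$.

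Suppose instead that one independent mark arrives at each integer time, and that a confidence sequence covers $\psi$ of the average law for all such sequences. If the marks are distinct constants $x_1,x_2,\dots$, the target is $n^{-1/4}$. Averaging over uniformly drawn constants shows that, for i.i.d.\ uniform data, the intervals contain $n^{-1/4}$ for all $n$ with probability at least $1-\alpha$. They must also contain the true value $0$. With probability at least $1-2\alpha$, their length is therefore at least $n^{-1/4}$ for all $n$.

\section{Application: Lift in a Software A/B Test}
\label{sec:application}
Superpose two independent Poisson processes of adverse events and mark each event by its arm. Let $\psi(P)=P(\{B\})$, so that $\theta(t)=\Lambda^B(t)/(\Lambda^A(t)+\Lambda^B(t))$. Use the sample proportion $\hat p$, the spacing $\rho_n=n^{-1/2}$ and the Chernoff interval $\{p:n\kl(\hat p,p)\le\log(2/\delta)\}$, where $\kl$ is the Bernoulli divergence. This procedure is regular on proportions bounded away from $0$ and $1$, so theorem \ref{thm:lil} applies. The map $p\mapsto p/(1-p)$ turns $C^\alpha(t)$ into a confidence process for the lift $\Lambda^B(t)/\Lambda^A(t)$, with no assumption of proportional intensities.

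Since $C^\alpha(t)$ grows as $\alpha$ decreases, $p(t)=\inf(\{\alpha:\frac12\notin C^\alpha(t)\}\cup\{1\})$ is a sequential $p$-value for equality of the cumulative intensities.

\begin{theorem}\label{thm:growth}
If $\Lambda^A(t)/t\to\bar\lambda^A>0$ and $\Lambda^B(t)/t\to\bar\lambda^B>0$, then almost surely
\[
\liminf_{t\to\infty}\frac{-\log p(t)}t\ge\bar\lambda^A\log\frac{2\bar\lambda^A}{\bar\lambda^A+\bar\lambda^B}+\bar\lambda^B\log\frac{2\bar\lambda^B}{\bar\lambda^A+\bar\lambda^B}.
\]
\end{theorem}

This is the growth rate that \citet[theorem 5.2]{lk} obtain for an $e$-process designed for this one problem.

\section{Conclusion}
Under Poisson arrivals, anytime-valid inference for a moving target reduces to fixed-sample inference for i.i.d.\ data. For regular functionals the reduction attains the optimal iterated-logarithm constant under every drift. For the others it costs at most a logarithm, which is sometimes necessary. Two limitations remain. The stream may not react to the observed events, and although coverage holds at all times, optimality is asymptotic. We have not tuned the weights in \eqref{eq:fences} or evaluated them at moderate sample sizes, where a martingale method may well be shorter when one exists.

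\appendix
\section{Proofs}
``Eventually'' means almost surely for all large values of the running index. The samples and $P_t$ depend on $t$ only through $\Lambda(t)$, and the image of the process under $t\mapsto\Lambda(t)$ is a marked Poisson process of unit rate. We therefore take $\Lambda(t)=t$ in the lemmas below and in the proofs for sections \ref{sec:regular} and \ref{sec:irregular}. Put
\[
J_m=[2^{m-2},2^{m+1}],\qquad G_m=J_m\cap2^{-2m}\mathbb Z,
\]
so that the grid $G_m$ has at most $2^{3m+1}$ points.

\subsection{Useful lemmas}

\begin{lemma}[Start times]\label{lem:start}
If $R\ge1$ is an integer and $N_0(t)\ge R$, there are integers $q\in[R,2R)$ and $0\le i\le\log_2N_0(t)$ with $(1-1/R)N_0(t)\le q2^i\le N_0(t)$.
\end{lemma}
\begin{proof}
Take the largest $i$ with $R2^i\le N_0(t)$, and $q=\lfloor N_0(t)/2^i\rfloor$.
\end{proof}
We call $\tau_{q2^i}$ the \textit{start of resolution $R$} at time $t$.

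\begin{lemma}[Discretization]\label{lem:grid}
Eventually, every $s\in J_m$ has a point $s'\in G_m$ with $|s-s'|\le2^{-2m}$ at which both samples are the same as at $s$.
\end{lemma}
\begin{proof}
A grid cell contains two or more arrivals with probability at most $2^{-4m}$. By Borel--Cantelli, eventually no cell does. Then $N(s)$ equals the value of $N$ at one end of the cell containing $s$.
\end{proof}

\begin{lemma}[Oscillation]\label{lem:osc}
Assume condition (i) and $P_t\in\cM_0$ for large $t$. Let $S(t)$ be the sum of $\varphi_{P_t}$ over the pilot sample, or over the main sample, at time $t$. There is $c=c(B,\gamma)$ such that eventually, for all $s,t\in G_m$,
\[
|S(t)|\le c\sqrt{2^m\log m},\qquad
|S(t)-S(s)|\le c\sqrt{2^m\log m}\,\Big(\frac{|t-s|}{2^m}\Big)^{\gamma/2}+cm^2.
\]
\end{lemma}
\begin{proof}
We use Bernstein's inequality for Poisson sums. If $|f|\le b$, and $f$ has integral $0$ and square integral at most $v$ against the intensity, then the sum of $f$ over the points exceeds $\sqrt{2vx}+bx$ in absolute value with probability at most $2e^{-x}$.

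For $s<t$ in $J_m$, the increment $S(t)-S(s)$ is the sum over points $(T,X)$ of
\[
1\{T\le t\}\varphi_{P_t}(X)-1\{T\le s\}\varphi_{P_s}(X).
\]
Each of the two terms has integral zero by the definition of $P_t$, and we may take $b=2B$. Since $\|P_s-P_t\|\le(t-s)/t$, the square integral is at most
\[
s\|\varphi_{P_t}-\varphi_{P_s}\|_{L^2(P_s)}^2+B^2(t-s)\le c\,2^m\{(t-s)/2^m\}^{2\gamma}.
\]
For $l=2,\dots,3m$, apply the inequality with $x=l+2\log m$ to the at most $2^{l+1}$ dyadic intervals of length $2^{m-l}$ in $J_m$. The total failure probability is $O(m^{-2})$. So eventually each such increment is at most $c\sqrt{2^m\log m}\,2^{-\gamma l/2}+cm$.

An interval with ends in $G_m$ is a disjoint union of dyadic intervals, at most seven of each length and none longer than itself. Summing gives the second bound. The first follows from it and from Bernstein's inequality for $S(2^{m-2})$ with $x=2\log m$.
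\end{proof}

\begin{lemma}[Guessing signs]\label{lem:guess}
Let $h$ be bounded, with mean $0$ and variance $1$ under $P$. For $j\ge j_0$ let $\xi_j$ be a fair sign, and let $D_j$ consist of $n_j$ independent draws from $(1+\xi_j\Delta_jh)P$. Suppose that the pairs $(\xi_j,D_j)$ are independent, that $\Delta_j\log j\to0$, and that
\begin{equation}\label{eq:delta}
n_j\Delta_j^2=2\log j-2(\log j)^{3/4}+o(1).
\end{equation}
Let $(\mathcal G_j)$ be a filtration such that $D_j$ and $(\xi_l)_{l<j}$ are $\mathcal G_j$-measurable, and $\xi_j$ is independent of $\mathcal G_j$ given $D_j$. Then any $\mathcal G_j$-measurable guesses $\hat\xi_j$ of the signs are almost surely wrong infinitely often.
\end{lemma}
\begin{proof}
Let $\pi_j$ be the smaller of the two posterior probabilities of $\xi_j$ given $D_j$. With $L_\pm=\prod_{X\in D_j}(1\pm\Delta_jh(X))$, we have $\EE\pi_j=\frac12\EE_P\min(L_+,L_-)$, where $\EE_P$ refers to i.i.d.\ draws from $P$. For large $j$,
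\[
\log\min(L_+,L_-)=\frac12\sum\log\{1-\Delta_j^2h(X)^2\}-\Big|\sum\artanh\{\Delta_jh(X)\}\Big|.
\]
Under $P$, the first term has mean $-n_j\Delta_j^2/2+o(1)$. The second sum has mean $O(n_j\Delta_j^3)=o(1)$ and variance $O(\log j)$. Jensen's inequality gives, for large $j$,
\[
\EE\pi_j\ge\exp\{-\log j+(\log j)^{3/4}-O(\sqrt{\log j})\}\ge1/j.
\]
The $\pi_j$ are independent and bounded, so $\sum\pi_j=\infty$ almost surely. The event $\{\hat\xi_j\ne\xi_j\}$ belongs to $\mathcal G_{j+1}$ and has probability at least $\pi_j$ given $\mathcal G_j$. L\'evy's conditional Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{Proofs for section \ref{sec:construction}}

\subsubsection{Proof of Theorem \ref{thm:fence}}
\begin{proof}
The samples are right-continuous step functions of time, so the fence holds on an interval $[\tau_n,\zeta)$, possibly empty. Let $D=\{s\ge\tau_n:\theta(s)\notin F(s)\}$. The event in question is $\{\inf D<\zeta\}$. Here $\inf D$ is the d\'ebut of a product-measurable set, hence measurable after completion, and it depends only on the pilot.

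Condition on the entire pilot. By lemma \ref{lem:split} this leaves the law of the main process unchanged, while $D$ becomes deterministic. If $D$ is empty there is nothing to prove. Otherwise choose $s_j\in D$ with $s_j\to\inf D$. If $\inf D<\zeta$, then for all large $j$ we have $I^\delta(s_j)\subseteq F(s_j)$, and so $\theta(s_j)\notin I^\delta(s_j)$. By Fatou's lemma, lemma \ref{lem:split} and \eqref{eq:fixed}, the conditional probability of this is at most
\[
\liminf_j\PP[\theta(s_j)\notin I^\delta(s_j)]\le\delta.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:pathwise}}
\begin{proof}
Let $k=\lceil v/\rho_n\rceil$. Then $|k|\le K$, so $\delta_{q,i,k}\ge\delta$, and for $s\in[\tau_n,t]$,
\[
I^{\delta_{q,i,k}}(s)\subseteq I^\delta(s)\subseteq(-\infty,\,g(s)+k\rho_n].
\]
This fence therefore holds at $t$, and $k\rho_n\le v+\rho_n$. For the lower end use $k=\lfloor u/\rho_n\rfloor$.
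\end{proof}

\subsection{Proofs for section \ref{sec:regular}}

\subsubsection{Proof of Theorem \ref{thm:lil}}
\begin{proof}
It suffices to prove the bound $(1-\eps)^{-1/2}$ for $C_\eps^\alpha$, for each fixed $\eps$ and $\alpha$. Fix $\eta\in(0,1)$ and an integer $R\ge4$. Constants $c$ depend only on $B$, $\gamma$ and $\eps$.

Let $t\in[2^m,2^{m+1})$, and let $\tau=\tau_n$, $n=q2^i$, be the start of resolution $R$. By the strong law, eventually $\tau\ge(1-2/R)t$, so $[\tau,t]\subseteq J_m$. Also $N_b(s)/N_b(t)\ge1-3/R$ for $s\in[\tau,t]$ and $b=0,1$. Let $S_0$ and $S_1$ be the pilot and main sums of lemma \ref{lem:osc}, and put $A_b(s)=S_b(s')/N_b(s)$, with $s'$ from lemma \ref{lem:grid}. As $\sqrt{2^m\log m}$ is of order $t\ell(t)$, lemma \ref{lem:osc} gives, eventually and for all $s\in[\tau,t]$,
\begin{equation}\label{eq:A}
|A_b(s)|\le c\,\ell(t),\qquad|A_b(s)-A_b(t)|\le cR^{-\gamma/2}\ell(t).
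\end{equation}

At a grid point $s'$ each sample is i.i.d.\ from $P_{s'}$ given its size. The probability that the size is at least $\min(\eps,1-\eps)2^{m-3}$ and the conclusion of (ii) fails is $O(2^{-4m})$. There are at most $2^{3m+1}$ grid points, so eventually that conclusion holds for both samples at all of them. With $\delta(s)=(\log N_1(s))^{-1-\eta}$ we obtain
\begin{align*}
g(s)&\in\theta(s')+A_0(s)\pm c\eta\,\ell(t),\\
I^{\delta(s)}(s)&\subseteq\theta(s')+A_1(s)\pm\{\sigma(P_{s'})\ell(N_1(s))+c\eta\,\ell(t)\}.
\end{align*}
By (i), $|\sigma(P)^2-\sigma(P')^2|\le2B^2\|P-P'\|^\gamma+B^2\|P-P'\|$, so $\sigma(P_{s'})\le\sigma(P_t)+cR^{-\gamma}$. Also $\ell(N_1(s))\le\{(1-\eps)^{-1/2}+c/R\}\ell(t)$ eventually. On subtracting, $\theta(s')$ cancels, and \eqref{eq:A} gives, for all $s\in[\tau,t]$,
\[
I^{\delta(s)}(s)-g(s)\subseteq A_1(t)-A_0(t)\pm\Big\{\frac{\sigma(P_t)}{\sqrt{1-\eps}}+c\eta+cR^{-\gamma/2}\Big\}\ell(t)=:[u,v].
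\]

Take $K=\lceil\log m\rceil$. Then $|u|,|v|\le c\,\ell(t)=o(K\rho_n)$. Since $q<2R$ and $i\le m+2$, eventually $\delta_{q,i,K}\ge(\log t)^{-1-\eta/2}\ge\delta(s)$, so the inclusion also holds at level $\delta_{q,i,K}$. Theorem \ref{thm:pathwise} gives $|C_\eps^\alpha(t)|\le v-u+2\rho_n$. Finally $\rho_n=o(\ell(t))$, $\ell(t)\sim\ell(N(t))$ and $\sigma(P_t)\ge1/B$. Let $\eta\to0$ and $R\to\infty$ along sequences.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Put $t_j=j!$ and $m_j=t_j-t_{j-1}$, and define $\Delta_j>0$ by $m_j\Delta_j^2=2\log j-2(\log j)^{3/4}$. Draw independent fair signs $\xi_j$ for $j\ge j_0$, with $j_0$ large. Give arrivals in $(t_{j-1},t_j]$ the mark law $P^{(\xi_j\Delta_j)}$, and earlier arrivals the law $P$. Then $P_t=P^{(u(t))}$ with $u(t)\to0$, and
\[
u(t_j)=t_j^{-1}\sum_{l=j_0}^j\xi_l\Delta_lm_l=(1+o(1))\,\xi_j\Delta_j.
\]
Given the earlier signs, $\theta(t_j)$ thus takes one of two values $\theta_j^\pm$, according to $\xi_j$. Since $\log\log t_j\sim\log j$, they satisfy $\theta_j^+-\theta_j^-\sim2\sigma\ell(t_j)$.

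Condition on the arrival times, and let $D_j$ be the marks in $(t_{j-1},t_j]$. Almost surely their number is $m_j+O(m_j^{2/3})$, so \eqref{eq:delta} holds. Let $\mathcal G_j$ be generated by the marks up to $t_j$, the earlier signs and any independent randomization used by $C$. Guess $\hat\xi_j=1$ exactly when $\theta_j^+\in C(t_j)$. By lemma \ref{lem:guess} the guess is almost surely wrong infinitely often. By Fubini's theorem the same is true for some fixed sequence of signs, which defines our stream.

If $C(t_j)$ covers the target and the guess is wrong, then $\xi_j=-1$ and $C(t_j)$ contains both $\theta_j^-$ and $\theta_j^+$. On the coverage event this happens infinitely often.
\end{proof}

\subsection{Proofs for section \ref{sec:irregular}}

\subsubsection{Proof of Theorem \ref{thm:general}}
\begin{proof}
We first stabilize the procedure. For $n\ge1$ let $\nu$ be the largest power of two not exceeding $n$. Evaluate $I_\nu^{\delta/2}$ on every ordered choice of $\nu$ of the $n$ observations. Let $\tilde I_n^\delta$ be the closed convex hull of the points lying in more than half of these intervals, and let $\tilde I_0^\delta=\mathbb R$. Any two such points share an interval, so $|\tilde I_n^\delta|\le r(\nu,\delta/2)$.

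For i.i.d.\ data, the fraction of intervals missing $\psi(P)$ is a U-statistic of mean at most $\delta/2$. For fixed $\nu$ it is a reverse martingale in $n$ \citep{berk}. Doob's inequality gives
\begin{equation}\label{eq:vote}
\PP[\exists n\in[\nu,2\nu):\psi(P)\notin\tilde I_n^\delta]\le\delta,
\end{equation}
and in particular \eqref{eq:fixed}. The new intervals are nested in $\delta$. As estimator take the midpoint of the first nonempty interval among $\tilde I_n^{1/2},\tilde I_n^{1/4},\dots$, or $0$ if this is undefined. It lies in every nonempty bounded interval of that list.

Consider two choices of levels: $\beta_m=2^{-4m}$, and $\beta_m$ equal to the power of two in $[m^{-2},2m^{-2})$. For each choice put $r_m=r(2^{m-4},\beta_m/2)$. Set $\rho_{2^{m-2}}=r_m$ when $m\ge4$ and $r_m<\infty$, and $\rho_n=1$ otherwise. Build $C_{1/2}^{\alpha/2}$ from the stabilized procedure, and let $C(t)$ be the intersection of the two resulting processes. Coverage follows from corollary \ref{cor:coverage}.

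Eventually both sample sizes lie in $[2^{m-4},2^{m+1})$ throughout $J_m$. We claim that eventually, for every $s\in J_m$, the pilot and main intervals of level $\beta_m$ have a point in common. For the first choice this holds on every stream. By lemma \ref{lem:split} and Borel--Cantelli, both intervals eventually cover the target at all points of $G_m$, and lemma \ref{lem:grid} extends the claim to $J_m$. For the second choice it holds when $Q_s$ is constant. The marks of each process are then i.i.d.\ in order of arrival, and $\tilde I$ is symmetric, so we may apply \eqref{eq:vote} to five values of $\nu$ and use $\sum\beta_m<\infty$.

If $r_m<\infty$, the claim gives $\tilde I^{\beta_m}(s)-g(s)\subseteq[-2r_m,2r_m]$ on $J_m$. For $t\in[2^m,2^{m+1})$ take $q=1$, $i=m-2$ and $K=2$. Eventually $\tau_{2^{m-2}}\in[2^{m-2},2^m]$. Also $\delta_{1,m-2,2}$ is of order $1/(m\log^2m)$, and so exceeds $\beta_m$ for large $m$. Theorem \ref{thm:pathwise} gives $|C(t)|\le6r_m$, which is trivial if $r_m=\infty$. Finally, eventually $2^{m-4}\ge N/64$, and $\beta_m/2$ is at least $N^{-5}$ for the first choice and $(\log N)^{-3}$ for the second.
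\end{proof}

\subsubsection{Proof of Theorem \ref{thm:switch}}
\begin{proof}
Write $z(t)=(1+t)^{-a}$. Then $z(t_j)=1/(j+\frac12)$, $d(z(t_j))\sim1/(2j^2)$ and $\log j\sim a\log t_j$. Since $a<1/4$, we also have $\sqrt{\log t_j/t_j}=o(j^{-2})$.

(a) For $j\ge j_0$ define $\Delta_j>0$ by $t_j\Delta_j^2=2\log j-2(\log j)^{3/4}$, and put $\mu_j=\xi_j\Delta_j$ with independent fair signs. Put $\mu_j=0$ for $j<j_0$. These streams lie in $\mathcal D_a$, and $\theta(t_j)=\xi_j\Delta_j$ for $j\ge j_0$ if $j_0$ is large.

Condition on the arrival times, and let $D_j$ be the values of $W_j$ observed up to $t_j$. There are $t_j+O(t_j^{2/3})$ of them, and the pairs $(\xi_j,D_j)$ are independent because they involve different coordinates. Lemma \ref{lem:guess} applies with the filtration and guesses of the proof of theorem \ref{thm:lower}, where now $\theta_j^\pm=\pm\Delta_j$. For some fixed signs, almost surely on the coverage event, we thus have $|C(t_j)|\ge2\Delta_j$ infinitely often. As $\Delta_j\sim\sqrt{2a\log t_j/t_j}$, this proves (a).

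(b) Fix $\eps$ and $\alpha$, and let $t=t_j$. Take $R=\lceil j\log j\rceil$, the start $\tau=\tau_n$ of resolution $R$ with $n=q2^i$, and $K=\lceil\log t\rceil$. The level $\delta=\delta_{q,i,K}$ satisfies $\log(1/\delta)\sim\log q\sim a\log t$. All estimates below hold eventually, uniformly in $s\in[\tau,t]$ and for both samples.

The counts, and the counts of arrivals with $Z=1$, are Poisson processes. They differ from their means by $O(\sqrt{t\log t})$. Hence $t-\tau=O(t/R)$, there are $O(t/R)$ arrivals in $[\tau,t]$, and
\[
\bar Z(s)=z(s)+O(\sqrt{\log t/t})=z(t)+O(1/(jR))+o(j^{-2})=z(t)+o(j^{-2}).
\]
Given the times and labels, the values of $W_j$ are i.i.d. Hoeffding's maximal inequality and Borel--Cantelli give
\[
\bar W_j(s)=\mu_j+O(\sqrt{\log t/t})=o(j^{-2}),\qquad
\bar W_j(s)-\bar W_j(t)=O\big(\sqrt{\log t/(tR)}\big).
\]
The radius of the main interval is $e_{N_1(s)}=(1+o(1))\sqrt{2a\log t/((1-\eps)t)}=o(j^{-2})$. So only coordinate $j$ is selected, and the clipping is inactive. That is, $g(s)$ is the pilot mean of $W_j$, and $I^\delta(s)$ is the main mean plus or minus $e_{N_1(s)}$.

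All the sets $I^\delta(s)-g(s)$ therefore lie in one interval of length $(2+o(1))\sqrt{2a\log t/((1-\eps)t)}$, whose endpoints are $O(\sqrt{\log t/t})=o(K\rho_n)$. Theorem \ref{thm:pathwise} gives $L_a(C_\eps^\alpha)\le(1-\eps)^{-1/2}$. Let $\eps\to0$.
\end{proof}

\subsection{Proofs for section \ref{sec:application}}

\subsubsection{Proof of Theorem \ref{thm:growth}}
\begin{proof}
Put $\bar\lambda=\bar\lambda^A+\bar\lambda^B$ and $\bar p=\bar\lambda^B/\bar\lambda$. The claimed rate is $\bar\lambda\kl(\bar p,\frac12)$. It vanishes if $\bar p=\frac12$, so by symmetry assume $\bar p>\frac12$. Fix $\eps=2^{-j}$, $c\in(\frac12,\bar p)$, an integer $R\ge4$ and
\[
0<\beta<(1-\eps)(1-2/R)\bar\lambda\kl(\bar p,c).
\]
At time $t$ take $\alpha=e^{-\beta t}$, the start $\tau$ of resolution $R$, and $K=\lceil t\rceil$. The corresponding level in $C_\eps^{\alpha\eps}$ has $\log(2/\delta)=\beta t+O(\log t)$.

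By the strong law both sample proportions tend to $\bar p$, and eventually $N_1(s)\ge(1-\eps)(1-2/R)\bar\lambda t$ on $[\tau,t]$. Hence, uniformly on that interval, $I^\delta(s)\subseteq[c,1]$ and $I^\delta(s)-g(s)\subseteq[c-\bar p-o(1),\,1]$. Theorem \ref{thm:pathwise} gives $C^\alpha(t)\subseteq[c-o(1),\infty)$, which eventually excludes $\frac12$. Thus $p(t)\le e^{-\beta t}$ eventually. Let $\eps\to0$, $R\to\infty$ and $c\downarrow\frac12$.
\end{proof}

\section{Numerical Computation of Confidence Processes}
Ignoring fences only enlarges the interval, so any subfamily of \eqref{eq:fences} retains coverage. A simple implementation fixes $\eps$ and $R$, and keeps only the fences with the current start of resolution $R$ and $|k|\le K$. Each fence needs one bit, recording whether it still holds. After an arrival one recomputes the pilot estimate or the main intervals at $K+1$ levels, and updates the bits. For regular procedures, the proof of theorem \ref{thm:lil} shows that $K$ of order $\log\log N$ gives the optimal asymptotic length up to a factor $(1-\eps)^{-1/2}+O(R^{-\gamma/2})$.

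\end{document}
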